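# FASTER ALGORITHMS FOR PLANAR MAXIMUM CUT AND MINIMUM T-JOINS WITH SMALL INTEGER WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a maximum cut of an unweighted planar graph on $n$ vertices can be found in $n^{4/3+o(1)}$ expected time, and in $n^{5/4+o(1)}$ expected time if the degrees are bounded. The best previous bound known to us is $O(n^{3/2}\log n)$. Our bounds follow from an algorithm for minimum $T$-joins in graphs that exclude a fixed minor. They extend to integer weights of either sign, with a polynomial dependence on the weights. The exponents $4/3$ and $5/4$ use the almost-linear-time cardinality matching algorithm of a recent preprint. With the older algorithm of Mucha and Sankowski in its place, they become $1.396$ and $1.343$.

**Key words.** maximum cut, $T$-joins, planar graphs, matching, separators, shortest paths

**AMS subject classifications.** 68Q25, 68R10, 05C70, 05C85

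## 1. Introduction

Let $T$ be an even set of vertices in a connected undirected graph. A *$T$-join* is a set of edges whose vertices of odd degree are exactly those of $T$. We study the problem of finding a $T$-join of minimum weight. It contains the Chinese postman problem [7] and the undirected shortest path problem with negative lengths. In planar graphs it is equivalent to the maximum cut problem [14], and so to finding a ground state of a planar Ising spin glass without external field.

When Goldberg [13] gave his scaling algorithm for directed shortest paths with negative lengths, the best bound for planar graphs was $O(n^{3/2})$. The directed problem with integer lengths can now be solved in near-linear time [3], but the undirected problems have stayed at the exponent $3/2$. Planar maximum cuts and $T$-joins take $O(n^{3/2}\log n)$ time [1], [15], [22], by the separator method of Lipton and Tarjan [16]. Scaling algorithms for weighted matching [5], [11] give the same exponent. To our knowledge, no smaller exponent was known even for the square grid with weights $\pm1$.

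Cardinality matching is faster. It takes $O(n^{\omega/2})$ time in planar graphs [18], where $\omega<2.3716$ is the matrix multiplication exponent [23]. A recent preprint of OpenAI [19] gives an almost-linear bound for all graphs. These results do not transfer directly to $T$-joins. The known reductions, such as [20], use one cardinality matching per unit of dual change, and the dual variables of a $T$-join problem can be large even when all weights are one.

Our main result is the following.

THEOREM 1.1. *Let $G=(V,E)$ be a connected graph with $m$ edges and nonnegative integer weights $w$, and let $L=m+w(E)$. Using the algorithm of* [19] *as a subroutine, a Las Vegas algorithm finds a minimum $T$-join in expected time*

(a) $m^{1+o(1)}L^{1/3}$, *if $G$ has no $K_h$ minor for a fixed $h$;*

(b) $m^{1+o(1)}(LD)^{1/4}$, *if $G$ is a plane graph and the edges of each face weigh at most $D$ in total, where $D\ge1$ is an integer.*

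COROLLARY 1.2. *With the same subroutine, a maximum cut of a simple planar graph with $n$ vertices and integer weights in $[-W,W]$, $W\ge1$, can be found in $n^{4/3+o(1)}W^{1/3}$ expected time. If the degrees are at most $\Delta$, it can be found in $n^{5/4+o(1)}\Delta^{1/4}W^{1/2}$ expected time.*

The first bound improves on $n^{3/2}$ whenever $W\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. An improvement remains without [19]: for constant $W$, the algorithm of [18] gives $O(n^{1.396})$ in general and $O(n^{1.343})$ for bounded degree.

The method is as follows. We delete a separator and solve the remaining parts with no parity constraints on the separator vertices. We then restore these constraints. Restoring them one at a time takes one search per separator vertex, which is the source of the exponent $3/2$. Suppose, however, that the separator lies in a connected subgraph of weight $g$. Parity errors can be paired along this subgraph, so the relaxed solution is within $g$ of one with at most one error. An integral gap of $g$ can be closed by $O(\sqrt g)$ cardinality matchings and searches. In a grid $g=O(\sqrt n)$, and $O(n^{1/4})$ steps suffice.

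Several ingredients are known. The balance between rounds that change prices by one unit and searches that change them by a large amount comes from scaling algorithms [9], [11], [13]. Merging primal-dual solutions across temporarily unconstrained vertices is used in the decoder of Wu and Zhong [24]. Our separators are adapted from Miller [17] and from Plotkin, Rao, and Smith [21]. The new step is to bound the duality gap of a merge by the cost of connecting the separator, and to choose the separators for this purpose.

Sections 3–5 describe the algorithm for an arbitrary hierarchy of separators. Sections 6 and 7 construct the hierarchies. Section 8 treats lattices of higher dimension, and §9 derives the results on cuts and paths.

## 2. Preliminaries

We assume that arithmetic on $O(\log L)$-bit integers takes constant time. The notation $\tilde O$ hides factors polylogarithmic in $m$. The *size* of a graph is its number of vertices plus edges.

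Let $\mu\ge1$ be such that a maximum cardinality matching in a graph of size $s=O(m)$ can be found in $\tilde O(s\mu)$ expected time. If $G$ is planar, we need this only for planar graphs. We use two results.

- [19, Theorem 1.1]: in a simple graph of size $s$, a maximum matching can be found in $s^{1+o(1)}$ time with probability at least $2/3$. This gives $\mu=m^{o(1)}$.
- [18]: in a planar graph of size $s$, a randomized algorithm finds a maximum matching in $O(s^{\omega/2})$ time. This gives $\mu=m^{\omega/2-1}$.

One search for an augmenting path checks an answer in $\tilde O(s)$ time, so either algorithm can be repeated until it is correct.

We work with the following matching problem. A graph $H$ has nonnegative even integer edge costs $c$, and some of its vertices are *optional*. A vertex that is exposed by a matching and is not optional is *deficient*. A matching with no deficient vertex is *complete*. We seek a complete matching of minimum cost.

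As in Edmonds' algorithm [6], we maintain a matching $M$ and a laminar family of *blossoms*. A blossom $B$ consists of an odd number of smaller blossoms or vertices joined in a cycle, and it contains $(|B|-1)/2$ edges of $M$. Its remaining vertex is its *base*. Any vertex of $B$ can be made the base in $O(|B|)$ time by rematching along the cycles. A *node* is a maximal blossom or a vertex that lies in no blossom.

Each vertex has an integer *price* $p(v)$, and each blossom has a nonnegative even value $z(B)$. The *reduced cost* of an edge $uv$ is

$$c(uv)-p(u)-p(v)+\sum_{B\supseteq\{u,v\}}z(B).$$

An edge is *tight* if its reduced cost is zero. We call the matching, blossoms, prices, and values a *state* if

1. all reduced costs are nonnegative;
2. the edges of $M$ and of the blossom cycles are tight;
3. every optional vertex has $p(v)\le0$, with equality if it is exposed.

The *value* of a state is $\Phi=\sum_v p(v)-\sum_B z(B)(|B|-1)/2$.

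LEMMA 2.1. *For every state and every matching $M'$,*

$$\Phi\le c(M')+\sum_{v\text{ exposed by }M'}p(v).$$

*Equality holds for $M'=M$. In particular, if $M$ is complete, then it is a complete matching of minimum cost and $\Phi=c(M)$.*

*Proof.* Add the reduced costs of the edges of $M'$, and use that $M'$ has at most $(|B|-1)/2$ edges in each blossom $B$. For $M$ both estimates are exact. The last claim follows from condition 3. □

We also use Edmonds' weighted search from a single exposed root $r$. It grows an alternating tree and adjusts the dual variables of that tree until it finds a tight augmenting path from $r$. It then augments along the path. The search preserves conditions 1 and 2, the integrality of $p$, and the evenness of $z$ [5, Lemma 2.4]. Each unit of adjustment increases $\Phi$ by one. In a graph of size $s$ the search takes $O(s\log s)$ time, regardless of the amount of adjustment [5], [10].

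LEMMA 2.2. *Suppose that $H$ has size $s$ and has a complete matching. Given a state with a deficient vertex, a state with fewer deficient vertices can be found in $O(s\log s)$ time.*

*Proof.* Attach to every optional vertex a temporary exposed leaf of price zero, by an edge of cost zero. Search from a deficient vertex. No other exposed vertex joins the tree, so the prices of those vertices do not change. The leaf edges therefore keep the prices of optional vertices nonpositive. By Lemma 2.1, $\Phi$ stays bounded, so the search ends with an augmentation.

Now delete the leaves. If a leaf was matched, its neighbor has price zero and may be left exposed. □

We call this operation SEARCH.

## 3. Hierarchies and the matching graph

A *hierarchy* for $G$ is a rooted tree of connected vertex sets with root $V$. Each set $X$ in the tree has a nonempty *separator* $S\subseteq X$, and the children of $X$ are the components of $G[X]-S$. Every vertex lies in exactly one separator.

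The *owner* of an edge is the end whose separator is deeper in the tree, with ties broken arbitrarily. Let $E(X)$ be the set of edges with at least one end in $X$. The neighbors of $X$ outside $X$ lie in separators of proper ancestors of $X$. Hence $E(X)$ is exactly the set of edges owned by vertices of $X$, and the sets $E(X)$ at one depth are disjoint.

Given a set $J$ of edges, call a vertex *wrong* if it is in $T$ and has even degree in $J$, or is not in $T$ and has odd degree. The subproblem of $X$ is to find a lightest $J\subseteq E(X)$ with no wrong vertex in $X$. Vertices outside $X$ are unconstrained.

We reduce this subproblem to matching by gadgets of a standard kind [2], [8].

- For a vertex $v$ of degree $d$, take vertices $v_1,\dots,v_r$, where $r=2d+1$ if $v\in T$ and $r=2d$ otherwise. Join $v_i$ and $v_j$ when $1\le|i-j|\le2$. The vertices $v_2,v_4,\dots,v_{2d}$ are *ports*, one for each edge at $v$.
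- For an edge $e=uv$ with owner $u$, take two vertices $x_e,y_e$. Add a path from the port of $e$ at $u$ through $x_e$ and $y_e$ to the port of $e$ at $v$. The first edge of this path costs $2w(e)$.

All other edges cost zero. A vertex gadget is outerplanar, with its ports in order along the outer face. If $G$ is planar, we assign the ports in the order of an embedding, and the resulting graph is planar.

Let $H_X$ be the subgraph induced by the gadgets of the vertices of $X$ and the pairs $x_e,y_e$ with $e\in E(X)$. Its optional vertices are the $y_e$ for which $e$ has an end outside $X$. The size of $H_X$ is $O(|E(X)|)$. For a matching $M$ of $H_X$, let $J(M)$ be the set of edges $e$ such that $x_e$ is matched to a port. Then $c(M)=2w(J(M))$.

LEMMA 3.1.

1. *If $M$ has $k$ deficient vertices, then $J(M)$ has at most $k$ wrong vertices in $X$.*
2. *For every $J\subseteq E(X)$, the graph $H_X$ has a matching of cost $2w(J)$ with one deficient vertex in the gadget of each wrong vertex of $X$, and no others.*

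*Proof.* Associate with $v\in X$ its gadget and the pairs $x_e,y_e$ of the edges at $v$ that $v$ does not own. These sets are disjoint and contain no optional vertex. Suppose that $M$ covers the set of $v$. Then the port of $e$ at $v$ is matched outside the gadget exactly when $e\in J(M)$. The number of such ports has the parity of the number of gadget vertices, so $v$ is not wrong. This proves the first claim.

For the second claim, match $x_e$ with $y_e$ if $e\notin J$. If $e\in J$, match them to their ports, leaving $y_e$ exposed if it is optional. In each vertex gadget, the vertices not yet matched form a path in the order of their indices, because only even indices have been used. This path has an odd number of vertices exactly when the vertex is wrong. Take a maximum matching of each path. □

A connected graph has a $T$-join, so every $H_X$ has a complete matching. A complete matching of minimum cost in $H_V$ gives a minimum $T$-join.

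The running time will depend on the following notion. Let $S$ be the separator of $X$, and let $Q\subseteq E(X)$. Call a component of the graph $(V,Q)$ *closed* if it meets $S$ and is contained in $X$. We say that $Q$ is a *$(g,q)$-connector* if $w(Q)\le g$ and there are at most $q$ closed components.

LEMMA 3.2. *Suppose that $S$ has a $(g,q)$-connector. Let $J\subseteq E(X)$ have no wrong vertex in $X\setminus S$. Then some $J'\subseteq E(X)$ with $w(J')\le w(J)+g$ has at most $q$ wrong vertices in $X$, all of them in $S$.*

*Proof.* Choose an *anchor* in every component of $(V,Q)$ that meets $S$. Take a vertex outside $X$ if the component has one, and a vertex of $S$ otherwise. Join each wrong vertex of $S$ to its anchor by a path in $Q$. Let $J'$ be the symmetric difference of $J$ and all these paths. Then $J'\subseteq J\cup Q$, and the only vertices of $X$ that can be wrong are the anchors of closed components. □

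## 4. Match-relabel operation

In this section we describe one round of the primal-dual method in the presence of optional vertices. The operation MATCH-RELABEL applies to a state in which all deficient vertices have the same price. A node is *deficient* if its base is deficient.

1. While some maximal blossom has $z(B)=0$, dissolve it. Form the graph of tight edges between distinct nodes.
2. Compute a maximum matching of this graph. Augment $M$ along the augmenting paths in the symmetric difference of the two matchings, so that $M$ becomes maximum in this graph.
3. Grow a maximal alternating forest of tight edges from the deficient nodes. Shrink the blossoms found and give them the value zero. Let $O$ and $I$ be the sets of outer and inner nodes.
4. Form the bipartite graph of tight edges between $O$ and $I$. Attach a leaf to every node of $O$ that contains an optional vertex of price zero. As in step 2, augment $M$ to a maximum matching of this graph. If a node is matched to its leaf, make such an optional vertex its base and leave that vertex exposed.
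5. Let $O'\subseteq O$ and $I'\subseteq I$ be the nodes reachable from the remaining deficient nodes by alternating paths in the bipartite graph. Increase the prices in $O'$ by one, and decrease those in $I'$ by one. Increase $z$ by two for each node of $O'$ that is a blossom, and decrease it by two for each such node of $I'$.

LEMMA 4.1. MATCH-RELABEL *produces a state and runs in $\tilde O(s\mu)$ expected time on a graph of size $s$. It creates no deficient vertex and increases no price by more than one. If $k$ deficient vertices remain, then their prices increase by one and $\Phi$ increases by $k$.*

*Proof.* Steps 1–4 change neither the reduced costs nor $\Phi$. They use only tight edges, and the only vertices they expose are optional vertices of price zero. So they produce a state and create no deficient vertex.

After step 2 there is no tight augmenting path. Hence, after step 3, every tight edge that leaves an outer node ends at an inner node. New blossoms are outer, so an inner node that is a blossom has $z\ge2$ by step 1.

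No node of $O'$ has a leaf. Indeed, such a node is exposed or matched into $I$, so its leaf would be the end of an augmenting path. All optional vertices in $O'$ therefore have price at most $-1$. The nodes of $I'$ are matched and contain no exposed vertex. Thus step 5 preserves condition 3.

The matching pairs $I'$ with the nondeficient nodes of $O'$. Step 5 does not change the reduced costs of edges inside a node, or of edges between $O'$ and $I'$. Thus it preserves condition 2.

It remains to check the edges whose reduced costs decrease. An edge from $O'$ to a node outside $O'\cup I'$ is not tight, and its reduced cost decreases by one. An edge between two nodes of $O'$ is not tight, and its reduced cost decreases by two. We claim that the latter reduced cost is even.

Since $c$ and $z$ are even, the ends of a tight edge have prices of the same parity. Every vertex in $O'$ is connected by tight edges to a deficient vertex, and all deficient vertices have the same price. Hence all prices in $O'$ have the same parity. This proves the claim, and condition 1 follows.

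Each node of $O'$ contributes $+1$ to the change in $\Phi$, and each node of $I'$ contributes $-1$. The total is $|O'|-|I'|=k$.

Apart from the two matching computations, the operation takes $\tilde O(s)$ time. Both computations are on minors of the given graph, possibly with leaves attached. These are planar if the given graph is planar. □

## 5. The algorithm

We process the hierarchy from the bottom up. For each set $X$, the procedure REFINE of Fig. 1 computes a state of $H_X$ with a complete matching. The parameter $R$ is a positive integer.

```
procedure REFINE(X);
    take the union of the states computed for the children of X;
    add the remaining vertices of H_X, exposed and with price zero;
    repeat R times
        MATCH-RELABEL;
    while there is a deficient vertex do
        SEARCH;
    return the state;
end.
```

FIG. 1. *Merging the solutions of the children of $X$.*

LEMMA 5.1. *The first two lines of* REFINE *produce a state of $H_X$ in which every exposed vertex has price zero.*

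*Proof.* The graphs of the children are disjoint. Every other edge of $H_X$ joins two new vertices, or joins a new port to a vertex $y_e$ that was optional in a child. Both ends of such an edge have nonpositive prices, so its reduced cost is nonnegative. Every optional vertex of $H_X$ is new or was optional in a child. Every exposed vertex is new or was an exposed optional vertex of a child. □

By Lemma 4.1, all deficient vertices have price $i$ after $i$ rounds, so MATCH-RELABEL is always applicable. The next lemma is the main point of the analysis.

LEMMA 5.2. *If the separator of $X$ has a $(g,q)$-connector, then* REFINE *calls* SEARCH *at most $q+2g/R$ times.*

*Proof.* Let $M_0$ and $\Phi_0$ be the initial matching and value. By Lemmas 2.1 and 5.1, $\Phi_0=c(M_0)$.

The matchings of the children are complete, so $J(M_0)$ has no wrong vertex in $X\setminus S$. Lemmas 3.2 and 3.1 give a matching $M'$ with $c(M')\le c(M_0)+2g$. It has at most $q$ deficient vertices, all in gadgets of vertices of $S$. These vertices start at price zero, so their prices are at most $R$ after $R$ rounds. The other vertices exposed by $M'$ are optional and have nonpositive prices. By Lemma 2.1, the value after $R$ rounds satisfies

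$$\Phi_R\le c(M')+qR\le\Phi_0+2g+qR.$$

Let $k$ be the number of deficient vertices at that time. At least $k$ remained after each round, so $\Phi_R\ge\Phi_0+kR$ by Lemma 4.1. Hence $k\le q+2g/R$. Each call of SEARCH decreases $k$. □

THEOREM 5.3. *Given a hierarchy of depth $O(\log m)$ in which every separator has a $(g,q)$-connector, a minimum $T$-join can be found in expected time*

$$\tilde O\bigl(m(\mu+\sqrt{\mu g}+q)\bigr).$$

*Proof.* Correctness follows from Lemmas 2.1 and 3.1. By Lemmas 2.2, 4.1, and 5.2, the call for $X$ takes $\tilde O(|E(X)|(R\mu+q+g/R))$ expected time. The sizes $|E(X)|$ at one depth sum to at most $m$. Take $R=1+\lfloor\sqrt{g/\mu}\rfloor$.

The numbers stay small. Each unit of dual adjustment increases $\Phi$ by at least one, and $0\le\Phi\le2L$ throughout a call. So every dual variable changes by $O(L)$ at each depth. □

The algorithm never uses the connectors themselves. Only their existence matters.

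## 6. Graphs with an excluded minor

We first even out the weights. Let $N=\lceil L/m\rceil$. Replace each edge $e$ by a path of $\max(3,\lceil w(e)/N\rceil)$ edges whose weights are nonnegative integers, are at most $N$, and sum to $w(e)$. The new vertices are not in $T$.

This gives an equivalent problem on a simple graph with $O(m)$ vertices and edges, and $mN\le2L$. It preserves planarity, the weights of the faces, and the absence of a $K_h$ minor for $h\ge4$. In this section and the next, $G$ denotes the new graph.

The following construction is that of Plotkin, Rao, and Smith [21]. We include a proof because we need the shape of the separator as well as its size.

LEMMA 6.1. *Suppose that $G$ has no $K_h$ minor. Let $X$ be a connected set and $\ell$ a positive integer. In $O(|E(X)|(1+|X|/\ell))$ time one can find a nonempty $S\subseteq X$ such that every component of $G[X]-S$ has at most $2|X|/3$ vertices, and $S$ has a $(g,q)$-connector with*

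$$g=O(h^2\ell N\log m),\qquad q=|X|/\ell+h.$$

*Proof.* We maintain a connected set $K$, a set $S_0$, and a list of disjoint trees in $G[X]-K$. Initially $K=X$, and $S_0$ and the list are empty. At the start of each iteration, the listed trees are adjacent to each other and to $K$. Also, every neighbor of $K$ in $X\setminus K$ lies in $S_0$ or in a listed tree. Since there is no $K_h$ minor, the list has at most $h-2$ trees.

An iteration computes the breadth-first layers of $G[K]$ from an arbitrary root. Let $\lambda_i$ be the size of layer $i$, and let $a_i$ and $b_i$ be the numbers of vertices in earlier and later layers. There are two cases.

If $\ell\lambda_i\le\min(a_i,b_i)$ for some $i$, move layer $i$ from $K$ to $S_0$.

Otherwise there are $O(\ell\log m)$ layers. Indeed, $a_{i+1}>(1+1/\ell)a_i$ when $1\le a_i\le b_i$, and $b_{i-1}>(1+1/\ell)b_i$ when $1\le b_i<a_i$. In this case take the subtree of the breadth-first tree that joins the root to one neighbor of each listed tree. Extend it, if necessary, to $\min(\ell,|K|)$ vertices. It has $O(h\ell\log m)$ edges. Remove it from $K$ and add it to the list.

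In both cases, replace $K$ by a largest component of what remains of it. If now $|K|\le2|X|/3$, stop. Otherwise drop the trees that are no longer adjacent to $K$, and continue. This restores the invariants.

At the end, let $S$ consist of $S_0$ and the vertices of the listed trees, and let $Q$ consist of the edges of these trees. Let $K^-$ be the set $K$ at the start of the last iteration. All its neighbors in $X\setminus K^-$ lie in $S$. A component of $G[X]-S$ inside $K^-$ has at most $2|X|/3$ vertices by the stopping rule. Every other component avoids $K^-$ and has fewer than $|X|/3$ vertices.

When layer $i$ is moved to $S_0$, the new $K$ lies on one side of it, so $K$ loses at least $\ell\lambda_i$ vertices. Thus $|S_0|\le|X|/\ell$, and the bounds on $g$ and $q$ follow. Every iteration except the last removes at least $\ell$ vertices from $K$, and each takes $O(|E(X)|)$ time. □

THEOREM 6.2. *For fixed $h$, a minimum $T$-join in a connected graph with no $K_h$ minor and nonnegative integer weights can be found in $\tilde O(m(\mu+(\mu L)^{1/3}))$ expected time.*

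*Proof.* We may assume that $h\ge4$. Let $\tau=(\mu L)^{1/3}$. If $\tau\ge m$, use the single separator $S=V$ with the empty connector, and apply Theorem 5.3.

Otherwise apply Lemma 6.1 recursively with $\ell=\lceil m/\tau\rceil$. This takes $\tilde O(m\tau)$ time. It gives a hierarchy of depth $O(\log m)$ with $q=O(\tau)$ and $g=\tilde O(L/\tau)$. Then $\sqrt{\mu g}=\tilde O(\tau)$, and Theorem 5.3 gives the bound. □

## 7. Planar graphs with light faces

In this section $G$ is a plane graph in which the edges of each face weigh at most $D$ in total. Note that $N\le1+D\le2D$.

We use Miller's theorem [17]. Consider a 2-connected plane graph with $s$ vertices and faces of bounded length. Give its vertices nonnegative weights that sum to one and are each at most $1/3$. In $O(s)$ time one can find a simple cycle of length $O(\sqrt s)$ that has weight at most $2/3$ strictly on each side.

The dependence on the faces in the next lemma is like that in the separator theorem of Gazit and Miller [12].

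LEMMA 7.1. *Let $X$ be a connected set. In $O(D|E(X)|)$ time one can find a nonempty $S\subseteq X$ such that every component of $G[X]-S$ has at most $2|X|/3$ vertices, and $S$ has an $(O(\sqrt{LD}),2)$-connector.*

*Proof.* If $|X|\le2$, take $S=X$ and the empty connector. Otherwise let $t=\lceil D/N\rceil$, so that $t\le D$ and $D\le tN\le3D$.

We fill every face $F$ of $G[X]$ as follows. Let its boundary walk have length $r\ge3$. Draw $t$ concentric cycles of length $r$ inside $F$, which we call *rings*. Join each position of the walk to the corresponding vertex of the first ring, and join corresponding vertices of consecutive rings. Finally, join the last ring to a new *center*. Every ring vertex *projects* to the corresponding vertex of the walk.

The resulting plane graph has $O(t|X|)$ vertices. Its faces are bounded by simple cycles of length three or four, so it is 2-connected. Apply Miller's theorem with weight $1/|X|$ on the vertices of $X$ and zero elsewhere. Let $C$ be the cycle, and let $S=C\cap X$. Then $S$ has the required balance. It is nonempty, since otherwise the connected set $X$ would lie on one side of $C$.

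We now construct the connector. Delete the centers from $C$ and project what remains. This gives walks in $G[X]$ that cover $S$ and have at most $|C|$ edges in total. Put these edges in $Q$.

Consider a center on $C$, in a face $F$. Let $x$ and $x'$ be the projections of its two neighbors on $C$.

If $F$ is also a face of $G$, add its boundary to $Q$. This connects $x$ and $x'$ with weight at most $D$.

Otherwise $F$ contains vertices outside $X$. Since $G$ is connected, some edge leaves $X$ into $F$. Follow the boundary walk of $F$ from $x$ until the first such edge, and take that edge. The edges traversed are consecutive on one face of $G$. They weigh at most $D$ and connect $x$ to a vertex outside $X$. Add them to $Q$, and do the same for $x'$.

If the second case never occurs, all of $S$ lies in one component of $(V,Q)$. If it occurs, every component that meets $S$ contains a vertex outside $X$. Thus there is at most one closed component.

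Since $C$ meets $X$, it crosses all $t$ rings of a face both before and after visiting its center. So $C$ has at most $|C|/(2t)$ centers, and

$$w(Q)\le|C|N+\frac{|C|}{2t}\cdot2D\le2|C|N=O(N\sqrt{tm})=O(\sqrt{LD}).\qquad\square$$

THEOREM 7.2. *Let $G$ be a connected plane graph with nonnegative integer weights in which every face weighs at most $D\ge1$. A minimum $T$-join can be found in $\tilde O(m(\mu+\sqrt\mu\,(LD)^{1/4}))$ expected time.*

*Proof.* If $D>L^{1/3}$, then $(LD)^{1/4}>L^{1/3}$, and Theorem 6.2 with $h=5$ gives the bound. Otherwise $D\le(LD)^{1/4}$, so we can build a hierarchy by Lemma 7.1 within the stated time. Apply Theorem 5.3. □

Taking $\mu=m^{o(1)}$ in Theorems 6.2 and 7.2 proves Theorem 1.1.

## 8. Lattices of higher dimension

A set of unconstrained vertices is useful even when it does not separate the graph, provided that every vertex is close to it.

THEOREM 8.1. *Let $G$ be any connected graph with nonnegative integer weights. Suppose that we are given a connected subgraph $Q$ of weight at most $g$, and that every vertex is within distance $\rho$ of $Q$. Then a minimum $T$-join can be found in $\tilde O(m(\mu(\rho+1)+\sqrt{\mu g}))$ expected time.*

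*Proof.* Let the separator of the root be the vertex set of $Q$. It has a $(g,1)$-connector. Let each child $X$ be its own separator. For a child, start from zero prices and repeat MATCH-RELABEL until the matching is complete. It suffices to show that this takes at most $2\rho+1$ rounds.

Suppose that $k>0$ deficient vertices remain after $i$ rounds. Their prices are $i$, so $\Phi=c(M)+ik$. By Lemma 3.1, $J(M)$ has at most $k$ wrong vertices in $X$. Each of them is joined to a vertex outside $X$ by a path in $E(X)$ of weight at most $\rho$. Take the symmetric difference of $J(M)$ with these paths. By Lemma 3.1, this gives a complete matching of cost at most $c(M)+2\rho k$. Lemma 2.1 now gives $i\le2\rho$. □

Suppose that $G$ has $n$ vertices and contains a given spanning cubical grid of fixed dimension $d$, with equal sides and bounded weights. Let $Q$ consist of parallel grid lines at spacing $r$, connected within one boundary hyperplane. Then $\rho=O(r)$ and $g=O(n/r^{d-1})$. With $r=\lceil n^{1/(d+1)}\rceil$ and the algorithm of [19], the expected time is $m^{1+o(1)}n^{1/(d+1)}$.

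For three-dimensional lattices with bounded degrees and bounded integer weights, this is $n^{5/4+o(1)}$. Such instances arise in minimum-weight decoding of surface codes with faulty measurements [4].

## 9. Maximum cuts and shortest paths

The reductions in this section are classical [7], [14].

*Proof of Corollary* 1.2. We may assume that the planar graph is connected. Let $a$ be its weight function and $G$ its dual. Its cuts are exactly the edge sets that have even degree at every vertex of $G$.

Let $P$ be the set of edges of positive weight, and let $T$ be the set of vertices of $G$ that have odd degree in $P$. Put $w=|a|$. An edge set $C$ is a cut exactly when $C\triangle P$ is a $T$-join, and

$$a(C)=a(P)-w(C\triangle P).$$

So a minimum $T$-join gives a maximum cut. The faces of $G$ correspond to the vertices of the input graph. Hence $L=O(nW)$, and we may take $D=\Delta W$. Apply Theorem 1.1. □

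If we use $\mu=m^{\omega/2-1}$ instead and $W$ is constant, Theorem 6.2 gives $\tilde O(n^{1+\omega/6})=O(n^{1.396})$. If $\Delta$ is also constant, Theorem 7.2 gives $\tilde O(n^{(3+\omega)/4})=O(n^{1.343})$.

Next let $G$ be a connected undirected graph with integer lengths $l$ of either sign. Let $E^-$ be the set of negative edges, and let $T$ be the set of vertices of odd degree in $E^-$. Put $w=|l|$. For every edge set $F$,

$$l(F)=w(F\triangle E^-)-w(E^-).$$

Thus $G$ has a negative cycle exactly when a minimum $T$-join $J$ is lighter than $E^-$, and in that case $J\triangle E^-$ contains one. If there is no negative cycle, let $J$ be a minimum $(T\triangle\{u,v\})$-join. Then $J\triangle E^-$ consists of a shortest simple path from $u$ to $v$ and cycles of length zero. Both problems can therefore be solved within the bounds of Theorem 1.1, on the graphs to which it applies.

## 10. Concluding remarks

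Our bounds depend polynomially on the weights. We do not improve the exponent $3/2$ for planar maximum cut with arbitrary weights, for weighted perfect matching, or for $T$-joins in general sparse graphs.

It is natural to try to combine the method with bit scaling as in [13]. The obstacle is Lemma 3.2, which uses that adding or removing an edge changes the objective by at most its weight. In a late scaling phase these weights are large compared with the current unit, and the lemma no longer gives a small gap.

On the square grid, the running time is determined by the $O(\sqrt g)$ steps that close a gap of $g$. A procedure that closed an integral gap in $g^{o(1)}$ steps, each of almost-linear cost, would find ground states of the $\pm1$ spin glass on the grid in almost-linear time.
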